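# Databases with Missing Values: One World that Preserves the Expected Answers to Join Aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database with missing values, together with a Bayesian network for its missingness mechanism, determines a block-independent probabilistic database. We ask whether one possible world can stand in for this distribution when aggregate queries are answered. The most-compliant and most-probable classes of worlds can both miss the expected value of a two-atom count by an amount linear in the number of rows, even when no row affects the count by more than 1.

We prove that a much better world always exists. For any $K$ COUNT or SUM queries over joins of at most $d$ atoms, some world gives each query its expected value up to $O(d^2K)$ times its sensitivity, the largest effect of re-imputing one row. The factor does not depend on the number of rows, the domain sizes, or the missingness mechanism. For fixed $d$, and given bounds on the sensitivities, such a world can be computed in randomized polynomial time. The linear dependence on $K$ is optimal already for $d=2$, and no such bound holds once bag difference is allowed. The result is a rounding theorem for arbitrary low-degree polynomials of independent, finitely-valued random variables.

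## 1 Introduction

A database (DB) with missing values (MVs) is usually completed once and queried many times. Suppose the MVs of the observed DB $D^\star$ are governed by a *Missingness Graph* (MG) [19]. Bertossi and Toumani [4] show that $D^\star$ and the MG define a *block-independent probabilistic DB* (BID), whose possible worlds are the completions of $D^\star$. They propose to do query answering (QA) on a preferred class of worlds, where a class consists of worlds that are equal as multisets. A *most-compliant* class (MC-class) has the empirical distribution closest to that of the MG. A *most-probable* class (MP-class) has the largest probability.

**Example 1.** Relation $R(H,A)$ has one row per person, with household $H$ and employment status $A\in\{0,1\}$. There are $h$ households of four people. In each of them, the observed statuses are $0,1,\mathsf{na},\mathsf{na}$. According to the MG, $H$ is uniform, $A$ is a fair coin, and $A$ goes missing with probability $1/2$, all independently. The observed frequencies agree exactly with the MG.

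Let $Q_0$ count the matches of $R(z,0)\wedge R(z,1)$. A household contributes $4$ if its two MVs differ, and $3$ otherwise. So $Q_0$ has mean $3.5h$ and standard deviation $\sqrt h/2$. The MC-class and the MP-class both impute one $0$ and one $1$ in every household. They answer $4h$, which is the true answer with probability $2^{-h}$. ■

This raises two questions: (a) *Is there always a single world on which several given aggregate queries have nearly their expected values?* (b) *Can it be computed efficiently?*

For one query, existence is easy: change one row at a time until the answer crosses its mean. For several queries without joins, the questions belong to classical discrepancy theory [1, 23]. Joins make the answers nonlinear in the imputed values, and making one query accurate can then bias another. In Example 1, matching every tuple frequency forces the error in $Q_0$. A random world avoids this bias, but its error can grow like $\sqrt n$ on $n$ rows.

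Our contributions are the following:

1. For every BID and any $K$ queries of degree at most $d$, we prove that some world answers each query within $O(d^2K)$ times its sensitivity of its mean. This covers COUNT and SUM over conjunctive queries with at most $d$ atoms, with self-joins allowed.

2. We prove a second bound in terms of expected fan-outs instead of worst-case sensitivity. For fixed $d$ and $K$, it costs a polylogarithmic factor.

3. We compute these worlds in randomized polynomial time, for fixed $d$. For the first bound, the algorithm is given upper bounds on the sensitivities.

4. We show that the factor $K$ is necessary for $d=2$. Up to a constant, it is also NP-hard to improve on it for instances that do have a much better world. With bag difference, two queries can force an error of order $\sqrt n$.

We take the MG as given. Our results concern the expected values of a chosen set of aggregates. They do not cover probabilities of Boolean queries, or DISTINCT in general. Our absolute constants are large, and we have not optimized them.

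Section 2 gives background. Section 3 introduces faithful classes. Section 4 presents the main results and the algorithm, and Section 5 the lower bounds. Sections 6 and 7 discuss related work and conclude. The proofs are in the Appendices.

## 2 Background and Preliminaries

**Probabilistic Databases.** A BID [24] has $n$ finite blocks of tuples, made disjoint by tuple identifiers. Their union is $T$, and $N:=|T|$. Each tuple $t$ has a probability $p(t)>0$, and these add up to $1$ in each block. A block of smaller mass can be completed with a dummy tuple, so tuple-independent DBs are included. For $S\subseteq T$, we write $p(S):=\prod_{t\in S}p(t)$.

A *world* $W$ contains one tuple from each block. The random world $X$ chooses these tuples independently according to $p$. In algorithmic statements, all input numbers are rational.

**Missing Values.** In the BID of [4], each observed row gives a block. The block contains the row's completions, with their conditional probabilities under the MG. If rows are sampled independently from the MG, then the underlying DB, given $D^\star$, is distributed as $X$. We use no other property of the MG.

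**Aggregate Queries.** A *query* is a real-valued function $Q$ on worlds, with mean $\mathbb EQ:=\mathbb E\,Q(X)$. It has *degree at most $d$* if

$$Q(W)=\sum_S a_S\,\mathbf 1[S\subseteq W],\tag{1}$$

where $S$ ranges over sets of at most $d$ tuples from distinct blocks.

Under bag semantics, COUNT and SUM over a union of conjunctive queries with at most $d$ atoms each have this form. Here $a_S$ is the total contribution of the matches that use exactly the tuples of $S$. Constants, self-joins and built-in predicates are allowed. Tuples of singleton blocks can be dropped from $S$. For a fixed query, the coefficients are computable in polynomial time.

Let $W^t$ be $W$ with the tuple from $t$'s block replaced by $t$, and let $D_tQ(W):=Q(W^t)-Q(W)$. The *sensitivity* of $Q$, and the *load* of its representation (1), are

$$\Delta(Q):=\max_{W,t}|D_tQ(W)|,\qquad \Lambda(Q):=\max_{U\neq\emptyset}E_U,\quad\text{where } E_U:=\sum_{S\supseteq U}|a_S|\,p(S\setminus U).$$

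For a COUNT query, $E_U$ is the expected number of matches that use the tuples in $U$, given that those tuples are present.

**Notation.** We write $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for the usual norms on $\mathbb R^K$, and $\|Y\|_q:=(\mathbb E|Y|^q)^{1/q}$ for a random variable $Y$. For $v:T\to\mathbb R$, let $\|v\|_T^2:=\sum_t p(t)v(t)^2$. Finally, $z_+:=\max(z,0)$ and $z_-:=\max(-z,0)$.

## 3 Faithful Classes

**Definition 2.** A *workload* is a list $Q_1,\dots,Q_K$ of non-constant queries. The *deviation* of a world $W$ is

$$\mathrm{dev}(W):=\max_j\frac{|Q_j(W)-\mathbb EQ_j|}{\Delta(Q_j)}.$$

$W$ is *$b$-faithful* if $\mathrm{dev}(W)\le b$. ■

The deviation measures each error in units of one row's effect. If the queries ignore tuple identifiers, it is constant on each class. The $b$-faithful classes then form a family of preferred classes in the sense of [4].

**Example 3** (ex. 1 cont.). Keep the MG. For even $s$, let $D^\star_{h,s}$ have $h$ households, each with $s/2$ observed zeros, $s/2$ observed ones, and $s$ MVs. Let $Q_i$ count the matches of $R(i,1)$, for $1\le i\le h$. If a world imputes $s/2+x_i$ ones in household $i$, then

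$$Q_i-\mathbb EQ_i=x_i,\qquad Q_0=\sum_{i=1}^h(s^2-x_i^2),\qquad Q_0-\mathbb EQ_0=\sum_{i=1}^h\Big(\frac s4-x_i^2\Big).\tag{2}$$

Moreover, $\Delta(Q_i)=1$ and $\Delta(Q_0)=s-1$.

Classes correspond to vectors $x$. Only $x=0$ has exactly the distribution of the MG. It is therefore the unique MC-class, for any distance that vanishes exactly on equal distributions. It is also the unique MP-class, because the $x_i$ are independent, each with unique mode $0$. For $s=2$, its deviation for the single query $Q_0$ is $h/2=n/8$. ■

## 4 Computing Faithful Classes

Our main result is that, for fixed $d$ and $K$, a class of bounded deviation always exists.

**Theorem 4** (faithful worlds). There is an absolute constant $c$ such that the following holds for every BID and every workload $Q_1,\dots,Q_K$ of degree at most $d$.

(a) For any numbers $\Delta_j\ge\Delta(Q_j)$, some world $W$ satisfies, for all $j$,

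$$|Q_j(W)-\mathbb EQ_j|\le c\,d^2K\,\Delta_j .$$

(b) Some world $W$ satisfies, for all $j$,

$$|Q_j(W)-\mathbb EQ_j|\le c\,dK\,\big(4d\,(4K+\lceil\log_2N\rceil)\big)^{d-1}\Lambda(Q_j).$$

(c) Such worlds can be computed in expected polynomial time from the BID, the coefficients in (1), and, for (a), the numbers $\Delta_j$. ■

In particular, fix a schema and $d$. Up to renaming, there are finitely many conjunctive queries with at most $d$ atoms and no constants or built-ins. So one class is $O(1)$-faithful for all their counts at once.

Part (a) suits joins on observed keys with bounded fan-out, as in Example 1. Part (b) is useful when the join attributes themselves are missing.

**Example 5.** Two unary relations have $\ell$ rows each. All values are missing, and uniform on a domain of size $m$, with $2\le m\le \ell$. The size of their join has standard deviation $\Theta(\ell/\sqrt m)$, sensitivity $\ell$, and load $\ell/m$. As part of any degree-2 workload of constant size, it gets error $O((\ell/m)\log \ell)$ from part (b). ■

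Faithful worlds are also nearly optimal for estimating the answers on the underlying DB.

**Corollary 6.** Suppose that the underlying DB $D$, given $D^\star$, is distributed as $X$. A world $W$ chosen from $D^\star$ as in Theorem 4(a) satisfies

$$\mathbb E\big[(Q_j(W)-Q_j(D))^2\mid D^\star\big]\le \operatorname{Var}Q_j(X)+(c\,d^2K\Delta_j)^2 .$$

Every estimator based on $D^\star$ has conditional mean squared error at least $\operatorname{Var}Q_j(X)$. ■

For fixed $d$ and $K$, and variance of order $n\Delta_j^2$, one faithful world is thus within a factor $1+O(1/n)$ of the optimum. Averaging over $m$ independent random imputations gives the factor $1+1/m$.

Theorem 4 also applies outside databases.

**Corollary 7.** Fix $k\ge2$.

(a) For any random graph on $n$ vertices with independent edges of arbitrary probabilities, some graph has all its induced $k$-vertex subgraph counts within $O_k(n^{k-2})$ of their expectations.

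(b) For every $n$, some permutation of length $n$ contains each pattern of length $k$ a number of times within $O_k(n^{k-1})$ of $\binom nk/k!$. ■

### The algorithm

The proof uses the degree only to bound how much one replacement changes the effects of the others. We now isolate that quantity.

**Definition 8** (roughness).

(a) For a query $Q$ and a world $W$, define a symmetric kernel on $T$ by

$$H_W(t,u):=\begin{cases}|Q((W^t)^u)-Q(W^t)-Q(W^u)+Q(W)| & \text{if $t,u$ are in different blocks,}\\ \max_{t'}|D_{t'}Q(W)| & \text{otherwise.}\end{cases}$$

The *roughness* of $Q$ at $W$ is $\rho_Q(W):=\max_t\sum_u p(u)H_W(t,u)$. For $A\subseteq T$, let $\rho_Q(A)$ be its maximum over the worlds $W\subseteq A$, or $0$ if there are none.

(b) A random set $A\subseteq T$ is *spread* if $\Pr(S\subseteq A)\le 3^{|S|}p(S)$ for every $S\subseteq T$.

(c) $r_q(Q)$ is the supremum of $\|\rho_Q(A)\|_q$ over all spread random sets $A$. ■

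Since $X$ is spread, $\|\rho_Q(X)\|_q\le r_q(Q)\le\max_W\rho_Q(W)$.

Given positive numbers $\beta_j\ge r_{4K}(Q_j)$, let $f_j:=(Q_j-\mathbb EQ_j)/\beta_j$ and $f:=(f_1,\dots,f_K)$. The algorithm has three steps.

1. **Sample.** Draw $X$, and compute $J_t:=D_tf(X)\in\mathbb R^K$ for all $t\in T$. Stop with failure if some $|J_t|_\infty>3$.

2. **Plan a correction.** Find $v:T\to[0,1]$ that minimizes
$$\Phi(v):=\Big|f(X)+\sum_t p(t)v(t)J_t\Big|_\infty+\|v\|_T^2 .$$

3. **Re-impute.** Run the sampler of Lemma 13, with weights $y(t):=p(t)v(t)$ and vectors $J_t/3$. Starting from $X$, each time it selects a tuple $t$, replace the current world $W$ by $W^t$. Output the last world.

**Theorem 9.** There is an absolute constant $c_0$ such that the following holds for every BID, all queries $Q_1,\dots,Q_K$ of any degree, and all positive $\beta_j\ge r_{4K}(Q_j)$. With probability at least $1/2$, the algorithm outputs a world $W$ such that

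$$|Q_j(W)-\mathbb EQ_j|\le c_0K\beta_j\quad\text{for all } j,$$

and $W$ differs from $X$ in at most $c_0\sqrt{Kn}$ blocks. ■

The proof, in Appendix A, considers all linear combinations of the queries. If replacements typically have little effect on a combination, it is already near its mean at $X$. Otherwise, a concentration argument shows that $X$ offers enough replacements to move it in either direction. By duality, one correction $v$ works for all combinations, and $\|v\|_T^2=O(K)$.

Step 3 carries out this correction with feedback, so that sampling noise does not accumulate. It never concentrates its choices on particular tuples. As a result, the total interaction between its replacements is governed by $\|v\|_T^2$, and not by their number.

## 5 Limits of Single-World Semantics

For degree 1 and blocks of two tuples, deviation $O(\sqrt K)$ is achievable [18, 23]. One join changes the optimal order to $K$.

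**Theorem 10** (lower bounds).

(a) For every $K\ge2$, there are an observed DB and $K$ COUNT queries, with at most two atoms each, for which every world has deviation at least $(K-1)/5$. The values are missing completely at random, and the observed frequencies agree exactly with the MG.

(b) There is $\varepsilon>0$ such that, for every $K>1+1/\varepsilon$, some fixed workload of $K$ COUNT queries has the following property. Among BIDs on which the workload has degree at most 2, it is NP-hard to distinguish those with a 1-faithful world from those where every world has deviation at least $\varepsilon(K-1)$.

(c) There are two fixed COUNT queries, one of them with a bag difference, and BIDs with arbitrarily many blocks $n$, on which every world has deviation $\Omega(\sqrt n)$. ■

Part (a) comes from (2). The mean of the join includes the variance of each household's count. A world that makes $K-1$ of these counts accurate loses $K-1$ variance terms, each of the order of the join's sensitivity. The same effect causes the error of the MC-class in Example 1.

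## 6 Related Work

The class-based semantics is due to Bertossi, Toumani and Buron [4, 5]. They study the complexity of computing preferred classes, but do not bound the difference between answers on those classes and expected answers. Parchas et al. [21] give heuristics for extracting a world of an uncertain graph that preserves expected degrees. In survey statistics, balanced random imputation [8] reduces the imputation variance of totals by imposing linear balancing equations.

For linear functions, rounding with error independent of the number of variables is classical [1, 18, 23]. For polynomials, Kim and Vu [16] bound the error of a random world by about $\sqrt{\max(E_\emptyset,\Lambda)\,\Lambda}$, up to logarithmic factors. The load $\Lambda$ is their parameter. For fixed $d$ and $K$, Theorem 4(b) removes the dependence on $E_\emptyset$ by choosing the world.

Hollender et al. [14], and Dupré la Tour and Fujii [9], study discrepancy for arbitrary Lipschitz set functions. They equalize the values of the parts of a partition, but do not prescribe the common value. Theorem 10(c) shows that a Lipschitz condition alone does not suffice for matching means. Rocha Avila et al. [22] round multilinear extensions of coverage functions under sparsity assumptions.

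Janson and Spencer [15], and Naves, Pikhurko and Scott [20], construct graphs with prescribed subgraph counts by adjusting a random graph. Our overall strategy follows theirs, but their adjustments rely on the particular structure of subgraph counts. For equal edge probabilities, in a range that includes every fixed $p\in(0,1)$, [20] proves Corollary 7(a), with a finer dependence on $p$. It also shows that the order $n^{k-2}$ is optimal for fixed $p$ and $k\ge4$. Beniamini, Lavee and Linial [2] prove an $\Omega(n^{k-1})$ lower bound for permutations for every $k\ge4$, and match it for $k=4$. Corollary 7(b) matches it for every $k\ge4$.

Several ingredients of our proof have precedents. Controlling the fluctuation of a gradient by a Hessian is the idea behind second-order Poincaré and concentration inequalities [7, 13]. Our sampler is related to online thinning [10], and to the linear feedback of the self-balancing walk [11]. Bounding influences by Markov's polynomial inequality is as in [12].

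## 7 Conclusions

For a fixed workload of join aggregates, a BID can be replaced by one efficiently computable completion. The error in each expected answer is at most a constant times its sensitivity, under any missingness mechanism. For every fixed degree $d\ge2$, the optimal constant is $\Theta(K)$. Neither the MC-semantics nor the MP-semantics has a guarantee of this kind.

We leave open the optimal dependence on $d$, whether the logarithmic factors in Theorem 4(b) are needed, and whether the algorithm can be derandomized.

## A Appendix: Proof of Theorem 9

### A.1 Tools

For fixed $W$, the map $Q\mapsto\rho_Q(W)$ is a seminorm. Write $(H_Wv)(u):=\sum_t p(t)H_W(t,u)v(t)$. We use three facts.

- **(R1)** $|D_tQ(W)|\le\rho_Q(W)$.
- **(R2)** $|D_tQ(W^u)-D_tQ(W)|\le H_W(t,u)$.
- **(R3)** The operator $H_W$ has norm at most $\rho_Q(W)$, both for the maximum norm and for $\|\cdot\|_T$.

(R1) holds because each block has mass 1. For different blocks, (R2) is the definition. Within a block, the difference in (R2) equals $-D_uQ(W)$. (R3) follows from the bound on the row sums, symmetry, and Cauchy–Schwarz.

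For a function $Z$ on worlds, let

$$V^+(W):=\sum_u p(u)\,(Z(W)-Z(W^u))_+^2,\qquad M(W):=\max_u\,(Z(W)-Z(W^u))_+ .$$

Evaluate all three functions at $X$. The Efron–Stein inequality states that $\operatorname{Var}Z\le\mathbb EV^+$. Theorems 2 and 4 of [6] give, for $q\ge2$,

$$\|(Z-\mathbb EZ)_+\|_q^2\le 2.55\,q\,\|V^+\|_{q/2},\qquad \|(Z-\mathbb EZ)_-\|_q^2\le4.16\,q\max\big(\|V^+\|_{q/2},\,q\|M\|_q^2\big).$$

Consequently,

$$\|Z-\mathbb EZ\|_q\le4\sqrt q\,\|\sqrt{V^+}\|_q+3q\,\|M\|_q.\tag{3}$$

Finally, if $Y_1,Y_2,\dots$ is a finite adapted sequence with values in $[0,b]$, then

$$\Pr\Big(\sum_iY_i\ge2\sum_i\mathbb E[Y_i\mid\text{past}]+bz\Big)\le e^{-z}.\tag{4}$$

Indeed, $e^x\le1+2x$ on $[0,1]$, so $\exp\big(\sum_{i\le l}(Y_i-2\,\mathbb E[Y_i\mid\text{past}])/b\big)$ is a supermartingale in $l$.

### A.2 A small correction exists

**Lemma 11.** For a query $g$, let $Z(W):=\sum_t p(t)(D_tg(W))_-^2$. Suppose that $q\ge2$, $\mathbb EZ\le1$, and $\sqrt q\,\|\rho_g(X)\|_{2q}\le\eta\le1/100$. Then $\|Z-\mathbb EZ\|_q\le10\eta$.

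**Proof:** Fix $W$, and let $\varphi(t):=(D_tg(W))_-$. By convexity, $z_-^2-(z+z')_-^2\le2z_-|z'|$. Together with (R2), this gives

$$Z(W)-Z(W^u)\le2(H_W\varphi)(u).$$

By (R1) and (R3), $M\le2\rho_g^2$ and $V^+\le4\rho_g^2Z$.

Let $\delta:=\|Z-\mathbb EZ\|_q$. By Cauchy–Schwarz,

$$\|\sqrt{V^+}\|_q\le2\|\rho_g(X)\|_{2q}\|Z\|_q^{1/2}\le2\|\rho_g(X)\|_{2q}(1+\delta).$$

Now (3) gives $\delta\le8\eta(1+\delta)+6\eta^2$, and hence $\delta\le10\eta$. ■

Since $r_{4K}(f_j)\le1$, every spread set $A$ satisfies

$$\Pr\big(\max_j\rho_{f_j}(A)>3\big)\le K\,3^{-4K}\le1/81.\tag{5}$$

Let $\kappa:=10^5$ and $c_1:=\kappa+28$.

**Lemma 12.** With probability at least $0.85$, Step 1 does not fail and $\min\Phi\le c_1K$.

**Proof:** For $\lambda\in\mathbb R^K$, define

$$g_\lambda:=\langle\lambda,f\rangle,\qquad \gamma(\lambda):=\Big(\sum_t p(t)(D_tg_\lambda(X))_-^2\Big)^{1/2},\qquad \sigma(\lambda):=\big(\mathbb E\gamma(\lambda)^2\big)^{1/2}.$$

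The random function $\gamma$ is subadditive and positively homogeneous. If $t$ is drawn from a given block according to $p$, the pair $(X,X^t)$ is exchangeable. Therefore $\sigma(\lambda)^2=\frac12\mathbb E\sum_t p(t)(D_tg_\lambda(X))^2$, and $\sigma$ is a seminorm. By Efron–Stein, $\operatorname{Var}g_\lambda\le\sigma(\lambda)^2$.

*The initial error.* Let $\Sigma$ be the covariance matrix of the centered vector $f(X)$, and $\Sigma^+$ its pseudoinverse. The vector $f(X)$ lies in the range of $\Sigma$, and $\mathbb E[f(X)^\top\Sigma^+f(X)]\le K$. By Markov's inequality and Cauchy–Schwarz, with probability at least $8/9$,

$$g_\lambda(X)\le3\sqrt K\,\sigma(\lambda)\quad\text{for all }\lambda.\tag{6}$$

*The available replacements.* Define the norm $\nu(\lambda):=\sigma(\lambda)+\kappa\sqrt K\,|\lambda|_1$. By the usual volume bound, its unit sphere has a $\frac1{20}$-net, with respect to $\nu$, of at most $41^K$ points.

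For a net point $\mu$, we have $\sigma(\mu)\le1$ and

$$\|\rho_{g_\mu}(X)\|_{4K}\le|\mu|_1\le1/(\kappa\sqrt K).$$

Apply Lemma 11 with $q=2K$ and $\eta=2\cdot10^{-5}$. Markov's inequality gives

$$\Pr\big(|\gamma(\mu)^2-\sigma(\mu)^2|>0.01\big)\le(1000\eta)^{2K}=2500^{-K}.$$

So, with probability at least $0.98$, all net points satisfy $|\gamma(\mu)-\sigma(\mu)|\le0.1$. Assume this event.

The maximum $\Gamma$ of $\gamma$ on the unit sphere satisfies $\Gamma\le1.1+\Gamma/20$, so $\Gamma\le2$. For a unit vector $\lambda$ and a nearest net point $\mu$,

$$\gamma(\lambda)\ge\gamma(\mu)-\gamma(\mu-\lambda)\ge\sigma(\mu)-0.2\ge\sigma(\lambda)-0.25 .$$

By homogeneity, $\gamma(\lambda)\ge\sigma(\lambda)-\nu(\lambda)/4$ for all $\lambda$. Equivalently, $3\sigma(\lambda)\le4\gamma(\lambda)+\kappa\sqrt K|\lambda|_1$. With (6), this gives

$$g_\lambda(X)\le4\sqrt K\,\gamma(\lambda)+\kappa K|\lambda|_1\quad\text{for all }\lambda.\tag{7}$$

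*Duality.* By the minimax theorem and (7),

$$\min_{v\ge0,\ \|v\|_T\le4\sqrt K}\Big|f(X)+\sum_t p(t)v(t)J_t\Big|_\infty=\max_{|\lambda|_1\le1}\big(g_\lambda(X)-4\sqrt K\,\gamma(\lambda)\big)\le\kappa K .$$

By (5) for $A=X$, and (R1), all $|J_t|_\infty\le3$ with probability at least $80/81$. In that case, replace a minimizer $v$ by $\min(v,1)$. Since $(v-1)_+\le v^2/4$, the error increases by at most $\frac34\|v\|_T^2\le12K$. Thus $\min\Phi\le(\kappa+12+16)K$.

The three failure probabilities add up to less than $0.15$. ■

### A.3 Sampling with feedback

The next lemma concerns fixed vectors only.

**Lemma 13.** Let $y:T\to\mathbb R_{\ge0}$ satisfy $\sum_ty(t)\le n$, and let $J_t\in[-1,1]^K$ for $t\in T$. There is a randomized procedure with $O(n\log 2n)$ steps, in which step $i$ selects a tuple $t_i$ or nothing, such that:

(a) $\Pr(t_i=t\mid\text{past})\le b_i\,y(t)$, where the numbers $b_i$ depend only on $n$, and $\sum_ib_i\le2$.

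(b) $\mathbb E\big|\sum_iJ_{t_i}-\sum_ty(t)J_t\big|_\infty\le60K$, where a step without a selection contributes $0$.

**Proof:** *The procedure.* There are $R:=\max(1,\lceil\log_2n\rceil)$ rounds. For round $r$, define

$$y_r:=2^{-r}y,\qquad G_r:=\sum_ty_r(t)J_tJ_t^\top,\qquad P_r:=(G_r+KI)^{-1}.$$

The round uses a function $w_r:T\to[-1,1]$ determined by the earlier rounds, with $w_1:=0$. It consists of $n$ conditionally independent steps. Each selects $t$ with probability $y_r(t)(1-w_r(t))/n$. These probabilities add up to at most 1, and (a) holds with $b_i=2^{1-r}/n$.

Let $\xi_r$ be the sum of the vectors selected in round $r$, minus its conditional mean given the earlier rounds. Its conditional covariance is at most $2G_r$ in the semidefinite order. For $r\ge2$, let

$$\theta_r(t):=J_t^\top P_r\,\xi_{r-1},$$

and let $w_r(t)$ be the point of $[-1,1]$ nearest to $\theta_r(t)$.

*The error.* We have $\sum_ty_r(t)\theta_r(t)J_t=G_rP_r\xi_{r-1}=\xi_{r-1}-KP_r\xi_{r-1}$. Hence the vector in (b) equals

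$$-\sum_ty_R(t)J_t\;+\;\xi_R\;+\;\sum_{r=2}^RKP_r\xi_{r-1}\;+\;\sum_{r=2}^R\sum_ty_r(t)\big(\theta_r(t)-w_r(t)\big)J_t.\tag{8}$$

Since $\sum_ty_R(t)\le1$, the first term has maximum norm at most $1$, and $\mathbb E|\xi_R|_2^2\le2K$.

For the other two terms, let $\tau_r:=\operatorname{tr}(P_rG_rP_r)$. An eigenvalue $z$ of $G_r$ contributes $z/(z+K)^2\le\min(z/K^2,1/z)$ to $\tau_r$. Each eigenvalue halves from one round to the next, so its total contribution over all rounds is at most $4/K$. Thus

$$\sum_r\tau_r\le4.\tag{9}$$

*The third term.* It is a sum of martingale differences, and $2G_{r-1}=4G_r$. So its expected squared Euclidean norm is at most $4K^2\sum_r\tau_r\le16K^2$.

*The fourth term.* Fix $r\ge2$. Let $k(t,u):=J_t^\top P_rJ_u$ and $\ell(t):=k(t,t)$. Since $0\preceq P_r\preceq I/K$ and $P_rG_rP_r\preceq P_r$,

$$\ell(t)\le1,\qquad k(t,u)^2\le\ell(t)\ell(u),\qquad\sum_uy_r(u)k(t,u)^2\le\ell(t).\tag{10}$$

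Also $\ell(t)^2\le K|P_rJ_t|_2^2$, which gives $\sum_ty_r(t)\ell(t)^2\le K\tau_r$.

For independent variables $Y_i$,

$$\mathbb E\Big(\sum_i(Y_i-\mathbb EY_i)\Big)^4\le3\Big(\sum_i\mathbb EY_i^2\Big)^2+16\sum_i\mathbb EY_i^4 .$$

Given the rounds before $r-1$, $\theta_r(t)$ is such a centered sum over the steps of round $r-1$, with $Y_i=k(t,t_i)$. The probabilities of selecting $u$ in these steps add up to at most $4y_r(u)$. Therefore

$$\mathbb E\,\theta_r(t)^4\le48\,\ell(t)^2+64\sum_uy_r(u)k(t,u)^4 .$$

By (10), $k(t,u)^4\le k(t,u)^2(\ell(t)^2+\ell(u)^2)/2$. Symmetry and (10) then give

$$\sum_{t,u}y_r(t)y_r(u)k(t,u)^4\le\sum_ty_r(t)\ell(t)^3\le K\tau_r .$$

So $\sum_ty_r(t)\,\mathbb E\,\theta_r(t)^4\le112K\tau_r$.

Finally, $|\theta_r-w_r|=(|\theta_r|-1)_+\le\theta_r^4/9$. By (9), the fourth term of (8) has expected maximum norm at most $448K/9\le50K$. The total is at most $1+\sqrt{2K}+4K+50K\le60K$. ■

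### A.4 Interactions between replacements

**Proof of Theorem 9:** Let $W_0=X,W_1,\dots$ be the successive worlds in Step 3, and $W$ the last one. Then

$$f(W)=\Big[f(X)+\sum_ty(t)J_t\Big]+\Big[\sum_iJ_{t_i}-\sum_ty(t)J_t\Big]+\sum_i\big[D_{t_i}f(W_{i-1})-D_{t_i}f(X)\big].\tag{11}$$

*Roughness along the path.* Let $A$ consist of the tuples of $X$ and all selected tuples. If Step 1 fails, let $A:=X$.

Distinct tuples are selected at distinct steps, and $y\le p$. Summing over the possible steps and using Lemma 13(a), the probability that all tuples of a set $U$ are selected, given $X$, is at most $2^{|U|}p(U)$. Hence

$$\Pr(S\subseteq A)\le\sum_{U\subseteq S}p(S\setminus U)\,2^{|U|}p(U)=3^{|S|}p(S).$$

So $A$ is spread. It contains every $W_i$. By (5), except with probability $1/81$,

$$\rho_{f_j}(W_i)\le3\quad\text{for all }i,j.\tag{12}$$

From now on, condition on a value of $X$ for which the conclusion of Lemma 12 holds. We do not condition on (12).

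*The first two terms of (11).* The first has maximum norm at most $c_1K$, and also $\|v\|_T^2\le c_1K$. By Lemma 13(b), applied to $J_t/3$, the second has maximum norm at most $1800K$, except with probability $0.1$.

*The third term.* Fix $g=f_j$, and let $H$ be its kernel. Let $\chi_i$ be the indicator that $\rho_g(W_l)\le3$ for all $l<i$. Define

$$Z_i:=\chi_i\,(H_{W_{i-1}}v)(t_i),\qquad Y_i:=\chi_i\,|D_{t_i}g(W_{i-1})-D_{t_i}g(X)|,$$

with both equal to $0$ if step $i$ selects nothing. By (R3) and (R1), $Z_i\in[0,3]$ and $Y_i\in[0,6]$.

By Lemma 13(a) and (R3),

$$\mathbb E[Z_i\mid\text{past}]\le\chi_ib_i\sum_tp(t)v(t)(H_{W_{i-1}}v)(t)\le3b_i\|v\|_T^2\le3c_1Kb_i .$$

By Lemma 13(a), and (R2) applied at each earlier step,

$$\mathbb E[Y_i\mid\text{past}]\le\chi_ib_i\sum_tp(t)v(t)\,|D_tg(W_{i-1})-D_tg(X)|\le b_i\sum_{l<i}Z_l .$$

Apply (4) to both sequences, with $z=4K$. Except with probability $2e^{-4K}$,

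$$\sum_iZ_i\le(12c_1+12)K,\qquad\sum_iY_i\le4\sum_iZ_i+24K\le(48c_1+72)K .$$

A union bound over $j$ costs $2Ke^{-4K}<0.04$. Under (12), all $\chi_i$ equal $1$. The third term of (11) then has maximum norm at most $(48c_1+72)K$.

*The number of replacements.* Its conditional mean is at most $2\sum_tp(t)v(t)\le2\sqrt n\,\|v\|_T$. So it is at most $20\sqrt{c_1Kn}$, except with probability $0.1$.

The total failure probability is at most $0.15+1/81+0.1+0.04+0.1<1/2$. The theorem holds with $c_0:=49c_1+1872$. ■

## B Appendix: Proofs of Theorem 4 and its Corollaries

**Lemma 14.** If $Q$ has degree at most $d$, then $\rho_Q(W)\le4d^2\Delta(Q)$ for every world $W$.

**Proof:** Fix $W$ and $t$. In each block other than that of $t$, choose a tuple $u$ that maximizes $|e_u|$, where $e_u:=D_tQ(W^u)-D_tQ(W)$. Let $U$ be the set of chosen tuples with $e_u\ge0$.

Starting from $W$, make each replacement in $U$ independently with probability $z$. Let $F(z)$ be the expected value of $D_tQ$ on the result. With the tuple in $t$'s block fixed, $D_tQ$ has degree at most $d-1$ in the other blocks. So $F$ is a polynomial of degree at most $d-1$, and $|F|\le\Delta(Q)$ on $[0,1]$.

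Markov's polynomial inequality states that $\max_{[0,1]}|F'|\le2(\deg F)^2\max_{[0,1]}|F|$. Therefore

$$\sum_{u\in U}e_u=F'(0)\le2(d-1)^2\Delta(Q).$$

The same argument applies to the chosen tuples with $e_u<0$. The block of $t$ contributes at most $\Delta(Q)$. Hence $\rho_Q(W)\le(1+4(d-1)^2)\Delta(Q)\le4d^2\Delta(Q)$. ■

**Lemma 15.** Let $Q$ have the form (1), let $q\ge1$ be an integer, and let $m:=q+\lceil\log_2N\rceil$. Then $r_q(Q)\le8d\,(4dm)^{d-1}\Lambda(Q)$.

**Proof:** For $A\subseteq T$, define

$$L_t(A):=\sum_{S\ni t}|a_S|\prod_{u\in S\setminus\{t\}}\big(\mathbf 1[u\in A]+p(u)\big)=\sum_{U\not\ni t}E_{U\cup\{t\}}\mathbf 1[U\subseteq A],$$

and $L(A):=\max_tL_t(A)$.

*A pointwise bound.* Let $W\subseteq A$, and write $t^\circ$ for the tuple of $W$ in $t$'s block. Only terms that contain $t$ or $t^\circ$ contribute to $D_tQ(W)$. So $|D_tQ(W)|\le2L(A)$. Similarly, for $u$ in another block,

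$$H_W(t,u)\le\sum_{t'\in\{t,t^\circ\}}\ \sum_{u'\in\{u,u^\circ\}}\ \sum_{S\supseteq\{t',u'\}}|a_S|\,\mathbf 1[S\setminus\{t',u'\}\subseteq W].$$

Multiply by $p(u)$, and sum over $u$ outside $t$'s block. For each $t'$, the terms with $u'=u$ contribute at most $L_{t'}(A)$, as one sees by expanding the product that defines it. The terms with $u'=u^\circ$ contribute at most $(d-1)L_{t'}(A)$. Hence $\rho_Q(A)\le(2+2d)L(A)\le4dL(A)$.

*Moments.* For spread $A$,

$$\mathbb EL_t(A)^m\le\sum_{U_1,\dots,U_m}3^{|\bigcup_iU_i|}\,p\Big(\bigcup_iU_i\Big)\prod_iE_{U_i\cup\{t\}},$$

where each $U_i$ omits $t$ and has at most $d-1$ elements.

We sum over $U_m,U_{m-1},\dots,U_1$, in that order. At each stage, let $Y$ be the union of the sets with smaller index. It has at most $(dm)^{d-1}$ subsets $I$ of size at most $d-1$. Grouping by $I=U\cap Y$ gives

$$\begin{aligned}\sum_UE_{U\cup\{t\}}3^{|U\setminus Y|}p(U\setminus Y)&\le\sum_I\sum_{U\supseteq I}E_{U\cup\{t\}}3^{|U\setminus I|}p(U\setminus I)\\&=\sum_I\sum_{S\supseteq I\cup\{t\}}|a_S|\,4^{|S|-|I|-1}p\big(S\setminus(I\cup\{t\})\big)\\&\le(4dm)^{d-1}\Lambda(Q).\end{aligned}$$

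Thus $\|L_t(A)\|_m\le(4dm)^{d-1}\Lambda(Q)$. Since $N^{1/m}\le2$, we get $\|L(A)\|_q\le\|L(A)\|_m\le2(4dm)^{d-1}\Lambda(Q)$. ■

**Proof of Theorem 4:** For (a), apply Theorem 9 with $\beta_j:=4d^2\Delta_j$, which Lemma 14 allows. For (b), take $\beta_j$ from Lemma 15, with $q=4K$. Both bounds hold with $c:=8c_0$.

For (c), the means $\sum_Sa_Sp(S)$, the vectors $J_t$, and the answers on any world are computable in polynomial time from the coefficients. For fixed $d$, the loads are computed by listing the subsets of the sets $S$. For unrestricted $d$, we can avoid this enumeration by first comparing $2^{d-1}$ with the total number of nonzero coefficients:

- If that number is at least $2^{d-1}$, the enumeration takes polynomial time.
- Otherwise, every world satisfies (b), because $|a_S|\le\Lambda(Q_j)$ for each nonempty $S$.

Step 2 is a convex quadratic program, once the maximum norm is replaced by a variable with linear constraints. It can be solved exactly in polynomial time [17]. Step 3 uses rational matrix operations. Keeping a common denominator, each of its rounds adds only polynomially many bits. Sampling with rational probabilities takes expected polynomial time.

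We check the required inequalities on the output, and repeat if they fail. The expected number of runs is at most two. ■

**Proof of Corollary 6:** For any number $a$ chosen from $D^\star$,

$$\mathbb E[(a-Q_j(D))^2\mid D^\star]=\operatorname{Var}Q_j(X)+(a-\mathbb EQ_j)^2.$$

Both claims follow. ■

**Proof of Corollary 7:** (a) Use one block per pair of vertices. Each count has degree at most $\binom k2$ and sensitivity at most $n^{k-2}$. The number of counts depends only on $k$. Apply Theorem 4(a) to the non-constant ones.

(b) Let block $i$ choose a uniform value in $\{1,\dots,n\}$. Obtain a permutation by ranking these values, breaking ties by position. Each of the $k!$ pattern counts has degree at most $k$ and sensitivity at most $n^{k-1}$.

On any $k$ positions, a tie has probability at most $k^2/n$. Given that there is no tie, the pattern is uniform. So each mean is $\binom nk/k!+O_k(n^{k-1})$, and Theorem 4(a) applies. ■

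## C Appendix: Proof of Theorem 10

**Part (a).** Take $D^\star_{h,s}$ from Example 3, with $h=K-1$ and even $s\ge h^2$. The workload is $Q_0,\dots,Q_h$. If some $|x_i|\ge h/5$, then $Q_i$ gives the bound. Otherwise, by (2),

$$Q_0-\mathbb EQ_0\ge h\Big(\frac s4-\frac s{25}\Big)\ge\frac h5\,\Delta(Q_0).$$

**Part (b).** We use the hardness of approximating Max-Cut on graphs of bounded degree [3]. There are an integer $\delta$ and rationals $a>b>0$ such that, for graphs with $m$ edges and maximum degree at most $\delta$, it is NP-hard to distinguish two cases:

- some cut has at least $(\frac12+a)m$ edges;
- every cut has at most $(\frac12+b)m$ edges.

Taking disjoint copies, we may assume that $m$ is large in terms of $K$.

Let $h:=K-1$, and let $s$ be the largest even integer with $hs/4\le am$. Add two relations to $D^\star_{h,s}$. Relation $E$ is fully observed, and has one row per edge. Relation $V$ has one row per vertex, with a missing colour that is uniform on $\{0,1\}$.

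Let $Q_0'$ be $Q_0$ plus the count of $E(z_1,z_2)\wedge V(z_1,z)\wedge V(z_2,z)$. The workload is $Q_0',Q_1,\dots,Q_h$. It has degree at most 2, because $E$ is certain. For large $m$, we have $\Delta(Q_0')=s-1\ge\delta$. If the colouring cuts $m/2+\zeta$ edges, then

$$Q_0'-\mathbb EQ_0'=\frac{hs}4-\sum_ix_i^2-\zeta .$$

In the first case, take $x=0$. Recolour one vertex at a time, from a constant colouring to a maximum cut. Then $\zeta$ moves from $-m/2$ to at least $hs/4$, in steps of size at most $\delta$. At some point $|\zeta-hs/4|\le\delta$, and that world is 1-faithful.

In the second case, consider any world. If some $|x_i|\ge h$, its deviation is at least $h$. Otherwise, since $am<hs/4+h/2$,

$$Q_0'-\mathbb EQ_0'\ge\frac{hs}4-h^3-bm\ge\Big(1-\frac ba\Big)\frac{hs}4-h^3-\frac h2\ge\Big(1-\frac ba\Big)\frac{hs}5$$

for large $m$. So (b) holds with $\varepsilon:=(1-b/a)/5$.

**Part (c).** Take $D^\star_{1,s}$, which has $n=2s$ rows. The workload consists of $Q_1$ and the cardinality $Q'$ of the bag difference

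$$\pi_H\sigma_{A=1}R\;-\;\pi_H\sigma_{A=0}R.$$

Then $Q'=2(x_1)_+$ and $\Delta(Q')=2$. By symmetry and Hölder's inequality,

$$\mathbb EQ'=\mathbb E|x_1|\ge\frac{(\mathbb Ex_1^2)^{3/2}}{(\mathbb Ex_1^4)^{1/2}}\ge\sqrt{s/12}\ge\frac{\sqrt s}4 .$$

If $|x_1|\ge\sqrt s/16$, then $Q_1$ gives deviation at least $\sqrt s/16$. Otherwise $\mathbb EQ'-Q'\ge\sqrt s/8$, and $Q'$ gives the same bound. ■
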